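\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\bigO}{\mathcal O}
\newcommand{\Op}{\mathcal O_P}
\newcommand{\eps}{\varepsilon}

\title{A short proof of asymptotic normality of the de-sparsified Lasso
in high-dimensional generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jankov\'a and van de Geer (2016) on asymptotic
normality of the de-sparsified Lasso in generalized linear models. The empirical process
remainder is bounded by one contraction on an $\ell_1$-ball, without covering numbers or
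chaining. The rate of the nodewise Lasso is read off from one quadratic inequality, without
separate rates for its coefficients and its residual variance. The proof needs no sparsity
of the initial estimator and saves a factor $(\log n)^2$ in the sparsity condition. We make
explicit two hypotheses that the original proof uses, and show by examples that the theorem
is false without either of them. The companion theorem for non-differentiable losses is also
proved without chaining.
\vskip 0.4cm
\noindent Keywords: De-sparsified Lasso; Generalized linear model; Contraction;
Nodewise regression; Sparsity
\end{abstract}

\section{Introduction}

Regression models with more parameters than observations are routinely fitted by
$\ell_1$-penalization. The shrinkage that makes the fit possible also creates a bias, which
has to be removed before one can report a confidence interval.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(x,y)\in\R^p\times\R$, with law
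$P$ and empirical measure $\Pn$. For a loss $\rho$, the Lasso is
\begin{equation}\label{lasso}
\hat\beta\in\arg\min_{\beta\in\R^p}\ \Pn\rho(y,x^T\beta)+\lambda\|\beta\|_1,
\qquad \lambda\asymp\sqrt{\log p/n}.
\end{equation}
If the target $\beta_0$ has $s$ non-zero entries, oracle inequalities give an $\ell_1$-error
of order $s\lambda$ and a squared prediction error of order $s\lambda^2$ \citep{BvdG}. The
de-sparsified Lasso adds one Newton step to $\hat\beta$. The task is to show that a
coordinate of the result is asymptotically normal.

For linear models this correction goes back to \citet{ZZ}, \citet{vdG14} and \citet{JM}.
The paper \citet{vdG14} also treats smooth convex losses. It assumes that $\Theta_j^Tx$ is
bounded, where $\Theta_j$ is the relevant column of the inverse Hessian. Related procedures
are analysed, under other assumptions, by \citet{BCK} for absolute loss and by \citet{BCW}
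for generalized linear models; see also \citet{CS} for general convex losses.

The main theorem of \citet{JvdG}, a paper we refer to as JvdG, is their Theorem 2.1. It asks
only for a fourth moment of $\Theta_j^Tx$ and, when $\Theta_j$ is known, for no second
derivative of the loss. Its proof computes the entropy of a class indexed by sparse vectors
and applies Dudley's inequality twice, to that class and to its squares. It then derives
separate rates for the coefficients and the residual variance of a weighted nodewise
regression. We know of no other proof under these hypotheses.

\subsection{Contributions}

We prove Theorem 2.1 of JvdG from two observations.

First, for a Lipschitz score the empirical process remainder is already $\Op(s\lambda^2)$
uniformly on the whole $\ell_1$-ball of radius $\bigO(s\lambda)$. One contraction shows this.
It replaces the entropy bound, the two chaining arguments and the accompanying moment bounds
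(Lemma 2.1, Theorem 4.2 and Lemmas A.1, A.2 of JvdG), and makes sparsity of $\hat\beta$
irrelevant. The device is not new. It is the contraction principle of \citet{LT}, which
\citet{vdG08} applies on $\ell_1$-balls to the loss; we apply it to the score. We include
its short proof, in the form given by \citet{MZ}.

Second, the nodewise estimator $\hat\Theta_j$ can be analysed as a single vector. It satisfies
a known stationarity equation (\citealp[Section 2.1.1]{vdG14}; \citealp{JvdG17}), used in
those papers to show that it approximately inverts a Gram matrix. We read it as the
optimality condition of a penalized quadratic problem of the kind studied by \citet{LL},
with a random penalty level. Two trivial bounds on that level suffice. This replaces Lemmas
A.5 and A.6 of JvdG, of which we keep only the Cauchy--Schwarz bound on the error in the
weights.

For non-differentiable losses, Theorem 2.2 of JvdG assumes an entropy bound. We prove that
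theorem as well, using the bound at one scale only. The tool is the offset symmetrization of
\citet{LRS} and \citet{ZH}. This part is not needed for the main theorem.

\subsection{Organization of the paper}

Section \ref{sec:glm} defines the estimators and states the main results. Section
\ref{sec:nw} treats nodewise regression, and Section \ref{sec:ep} gives two bounds for
empirical processes. Section \ref{sec:ex} contains the counterexamples and Section
\ref{sec:conc} concludes. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Notation}

Everything may depend on $n$ except quantities called constants, which include all Lipschitz
constants. We take $p\ge2$ and $s\ge1$. We write $\|f\|^2=Pf^2$ and $\|f\|_n^2=\Pn f^2$; the
measure $P$ integrates over $(x,y)$ with estimators held fixed. The relation $a\lesssim b$
means that $a\le M_nb$ with probability tending to one, for some $M_n=\Op(1)$. We denote
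covering numbers by $N(\epsilon,\mathcal F,\|\cdot\|_n)$ and unit vectors by $e_k$. The
$\eps_i$ are independent uniform signs, independent of the data, and
$\Pn\eps f=\sum_i\eps_if(X_i,Y_i)/n$. Suprema are assumed measurable.

\section{High-dimensional generalized linear models}\label{sec:glm}

Let $w(y,u)$ be the derivative of $\rho(y,u)$ in $u$, or a substitute for it if the loss is
not differentiable. Put $w_\beta=w(y,x^T\beta)$ and $\psi_\beta=w_\beta x$. The target
$\beta_0=(\beta^0_k)$ solves $P\psi_{\beta_0}=0$. Let $\Sigma$ be the derivative of
$\beta\mapsto P\psi_\beta$ at $\beta_0$. We fix a coordinate $j$ and abbreviate
\[
\theta=\Theta_j=\Sigma^{-1}e_j,\quad U=\theta^Tx,\quad \Delta=x^T(\hat\beta-\beta_0),\quad
w_0=w_{\beta_0},\quad \hat w=w_{\hat\beta},\quad \sigma=\|Uw_0\|.
\]

\subsection{Methodology: the de-sparsified estimator}

When $\theta$ is known, the corrected estimator is
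$\tilde b_j=\hat\beta_j-\theta^T\Pn\psi_{\hat\beta}$. As in JvdG, we start from the identity
\begin{equation}\label{deco}
\tilde b_j-\beta_j^0=-\Pn Uw_0-\underbrace{(\Pn-P)U(\hat w-w_0)}_{R_1}
-\underbrace{\bigl[PU(\hat w-w_0)-(\hat\beta_j-\beta_j^0)\bigr]}_{R_2}.
\end{equation}

To estimate $\theta$, let $v=\partial w/\partial u$, $v_0=v(y,x^T\beta_0)$,
$\hat v=v(y,x^T\hat\beta)$ and $\hat\Sigma=\Pn\hat vxx^T$. The nodewise Lasso is
\begin{equation}\label{nw}
\hat a\in\arg\min_{a:\,a_j=1}\ a^T\hat\Sigma a+2\lambda_j\|a_{-j}\|_1,\qquad
\hat\tau^2=\hat a^T\hat\Sigma\hat a+\lambda_j\|\hat a_{-j}\|_1,\qquad
\hat\theta=\hat\Theta_j=\hat a/\hat\tau^2.
\end{equation}
Thus $-\hat a_{-j}$ is the coefficient vector in the weighted Lasso regression of $x_j$ on
the other covariates. As usual, $\lambda_j\asymp\lambda$, with $\lambda_j/\lambda$ above a
sufficiently large constant. The de-sparsified Lasso and its estimated standard deviation are
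\[
\hat b_j=\hat\beta_j-\hat\theta^T\Pn\psi_{\hat\beta},\qquad
\hat\sigma=\|\hat\theta^T\psi_{\hat\beta}\|_n .
\]

\subsection{Main theoretical results}

\subsubsection{Model assumptions}

Let $r=Cs\lambda$ for a constant $C>0$, and $B=\{\beta:\|\beta-\beta_0\|_1\le r\}$. Conditions
on functions of $u$ are required only for $u\in\{x^T\beta:\beta\in B\}$.
\begin{enumerate}
\item[(A1)] (Observations) $\|x\|_\infty\le K$ for a constant $K$, and $PU^4$,
$1/\Lambda_{\min}(\Sigma)$, $1/\sigma$ are positive and $\bigO(1)$.
\item[(A2)] (Initial estimator) $\hat\beta\in B$ with probability tending to one, and either
$\|\Delta\|^2$ or $\|\Delta\|_n^2$ is $\Op(s\lambda^2)$.
\item[(A3)] (Lindeberg condition) $Z=Uw_0/\sigma$ satisfies
$PZ^21\{|Z|>\eta\sqrt n\}\to0$ for each $\eta>0$.
\item[(A4)] (Expected score) $G(x,u)=\E[w(y,u)\mid x]$ has a derivative $G'$ in $u$, which is
Lipschitz in $u$.
\end{enumerate}

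\subsubsection{Main results for differentiable loss functions}

\begin{enumerate}
\item[(B1)] (Sparsity) $\|\theta\|_0\le s$ and $s^3(\log p)^2/n\to0$.
\item[(B2)] (First derivative) $w$ is Lipschitz in $u$, with constant $L$.
\item[(B3)] (Second derivative) $v=\partial w/\partial u$ exists, is Lipschitz in $u$, and
lies between two positive constants.
\end{enumerate}

\begin{theorem}\label{main}
Let $\hat\beta$ be given by \eqref{lasso}, and assume (A1)--(A3) and (B2).
\begin{enumerate}
\item[(i)] If (A4) holds and $s^{5/2}(\log p)^2/n\to0$, then
$\sqrt n(\tilde b_j-\beta_j^0)/\sigma\rightsquigarrow\mathcal N(0,1)$.
\item[(ii)] If (B1) and (B3) hold, then
\[
\|\hat\Theta_j-\Theta_j\|_1=\Op\bigl(s^{3/2}\sqrt{\log p/n}\bigr)
\quad\text{and}\quad
\sqrt n(\hat b_j-\beta_j^0)/\hat\sigma\rightsquigarrow\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

These are the three conclusions of Theorem 2.1 in JvdG; our (B3) combines their (B3) and
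(E2). They assume in addition that $\|\hat\beta\|_0=\bigO(s)$, that
$s^3(\log p)^2(\log n)^2/n\to0$, that $\Theta_j$ is sparse in part (i), and that all columns
of $\Sigma^{-1}$ are sparse in part (ii).

\begin{remark}
Conditions (A3) and (A4) are missing from the statement in JvdG, but their proof uses both.
It invokes asymptotic normality of $\sqrt n\,\Pn Z$ (their condition (D5)), which is
equivalent to (A3) by the Lindeberg--Feller theorem. It also invokes their Lemma A.3, which
rests on (A4). Section \ref{sec:ex} shows that neither condition can be omitted. In part
(ii), (A4) follows from (B3).
\end{remark}

\subsubsection{Main results for non-differentiable loss functions}

\begin{enumerate}
\item[(C1)] Condition (A4) holds and $|w|$ is bounded by a constant.
\item[(C2)] $\sup_{\beta\in B}\|w_\beta-w_0\|=\bigO\bigl(1/(s\log p\,(\log n)^2)\bigr)$.
\item[(C3)] A non-random set $B'\subset B$ contains $\hat\beta$ with probability tending to
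one, and the class $\mathcal F=\{U(w_\beta-w_0):\beta\in B'\}$, with envelope
$F=\sup_{\mathcal F}|f|$, satisfies
$\log N(\|F\|_n/n,\mathcal F,\|\cdot\|_n)\le C's\log(pn)$ for a constant $C'$.
\end{enumerate}

\begin{theorem}\label{nondiff}
Assume (A1), (A2) and (C1)--(C3). Here $\hat\beta$ and $\hat\theta$ may be any estimators
with $\|\Pn\psi_{\hat\beta}\|_\infty=\Op(\lambda)$ and
$\|\hat\theta-\theta\|_1=\Op(s^{3/2}\lambda)$. Then
$\sqrt n(\hat b_j-\beta_j^0)/\sigma\rightsquigarrow\mathcal N(0,1)$.
\end{theorem}

This contains Theorem 2.2 of JvdG, with the sign of the correction taken as in their proof.
There $B'$ consists of sparse vectors, and the entropy bound is assumed at every scale.

\section{Nodewise regression with estimated weights}\label{sec:nw}

The next result contains Theorem 3.1 of JvdG. The weight function $v$ need not be a
derivative of $w$.

\begin{theorem}\label{node}
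Let $v(y,u)$ be Lipschitz in $u$ and lie between two positive constants, and let
$\Sigma=Pv_0xx^T$. Assume (A1), (A2), $\|\theta\|_0\le s$ and $s\lambda\to0$. Then the
estimator \eqref{nw} satisfies
\[
\|\hat\theta-\theta\|_1=\Op(s^{3/2}\lambda),\qquad \|x^T(\hat\theta-\theta)\|=\Op(s\lambda).
\]
\end{theorem}

The penalty level that acts on $\hat\theta$ is $\mu=\lambda_j/\hat\tau^2$. It is large enough
because $\hat\tau^2\le\hat\Sigma_{jj}$. It is small enough because $1/\hat\tau^2$ is a
coordinate of $\hat\theta$, so that $\mu$ is controlled by the very error we are bounding.
For this reason we never need a separate rate for $\hat\tau^2$.

\section{General bounds for the empirical process part}\label{sec:ep}

The first bound is the only maximal inequality needed for Theorems \ref{main} and \ref{node}.

\begin{theorem}\label{contr}
Let $\|x\|_\infty\le K$. Let $A$ and $f_\delta$, $\|\delta\|_1\le r$, be functions of $(x,y)$
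such that $f_0=0$ and $|f_\delta-f_{\delta'}|\le|A\,x^T(\delta-\delta')|$. Then
\[
\E\sup_{\|\delta\|_1\le r}|(\Pn-P)f_\delta|\le4Kr\|A\|\sqrt{2\log(2p)/n}.
\]
\end{theorem}

The second is used only for Theorem \ref{nondiff}.

\begin{theorem}\label{offset}
Let a class $\mathcal F$ have envelope $F$, and put $R=\sup_{\mathcal F}\|f\|$. If
$\log N(\|F\|_n/n,\mathcal F,\|\cdot\|_n)\le H$ for a non-random $H\ge1$, then
\[
\sqrt n\,\E\sup_{f\in\mathcal F}|(\Pn-P)f|\le10R\sqrt H+20\,(H^3PF^4/n)^{1/4}.
\]
\end{theorem}

Taking $H=s\log(pn)$ recovers Theorem 4.2 of JvdG. Bounds of this type are usually obtained
by chaining, see \citet{vdVW}.

\section{Examples}\label{sec:ex}

In both examples $x_1=1$, the covariates $x_2,\dots,x_p$ are independent uniform signs, and
$y$ is independent of $x$. We take $s=j=1$, $\log p\sim n^{2/5}$ and
$\lambda=2\sqrt{\log p/n}$.

\begin{example}[Condition (A3) is needed]\label{ex1}
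Let $\rho(y,u)=(y-u)^2/2$. Let $y=\pm\sqrt n$ with probability $1/(2n)$ each, and $y=0$
otherwise. All hypotheses printed in Theorem 2.1 of JvdG hold, and so does (A4). Yet with
probability at least $e^{-1}-o(1)$, both standardized statistics in Theorem \ref{main} equal
$\pm1$.
\end{example}

\begin{example}[Condition (A4) is needed]\label{ex2}
Let $\rho(y,u)=\frac12(u-1)^2+\frac25|u-1|^{5/2}-yu$, and let $y$ be a uniform sign. All
hypotheses printed for the first claim of that theorem hold, and so does (A3). Yet
$\sqrt n(\tilde b_1-\beta_1^0)/\sigma\to\infty$ in probability.
\end{example}

\section{Conclusions}\label{sec:conc}

For a Lipschitz score, the de-sparsified Lasso needs only the two error rates of the initial
estimator and its estimating equations. The empirical process part is the smallest of the
three remainder bounds, of order $s\lambda^2$. The smoothness part is of order
$s^{5/4}\lambda^2$, and estimating $\Theta_j$ costs $s^{3/2}\lambda^2$. The last of these alone
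is responsible for the condition $s^3(\log p)^2/n\to0$, which we do not claim to be sharp.

\begin{thebibliography}{99}

\bibitem[Belloni et al.(2015)]{BCK}
A. Belloni, V. Chernozhukov and K. Kato. Uniform post-selection inference for least absolute
deviation regression and other Z-estimation problems. \emph{Biometrika}, 102:77--94, 2015.

\bibitem[Belloni et al.(2016)]{BCW}
A. Belloni, V. Chernozhukov and Y. Wei. Post-selection inference for generalized linear
models with many controls. \emph{J. Bus. Econom. Statist.}, 34:606--619, 2016.

\bibitem[B\"uhlmann and van de Geer(2011)]{BvdG}
P. B\"uhlmann and S. van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem[Chetverikov and S{\o}rensen(2021)]{CS}
D. Chetverikov and J. R.-V. S{\o}rensen. Selecting penalty parameters of high-dimensional
M-estimators using bootstrapping after cross-validation. arXiv:2104.04716, 2021, and later
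versions.

\bibitem[Jankov\'a and van de Geer(2016)]{JvdG}
J. Jankov\'a and S. van de Geer. Confidence regions for high-dimensional generalized linear
models under sparsity. arXiv:1610.01353, 2016.

\bibitem[Jankov\'a and van de Geer(2017)]{JvdG17}
J. Jankov\'a and S. van de Geer. Honest confidence regions and optimality in high-dimensional
precision matrix estimation. \emph{TEST}, 26:143--162, 2017.

\bibitem[Javanmard and Montanari(2014)]{JM}
A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for
high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909, 2014.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Liang et al.(2015)]{LRS}
T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset
Rademacher complexity. In \emph{Conference on Learning Theory}, 2015.

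\bibitem[Liu and Luo(2015)]{LL}
W. Liu and X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions.
\emph{J. Multivariate Anal.}, 135:153--162, 2015.

\bibitem[Meir and Zhang(2003)]{MZ}
R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms.
\emph{J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem[van de Geer(2008)]{vdG08}
S. van de Geer. High-dimensional generalized linear models and the lasso.
\emph{Ann. Statist.}, 36:614--645, 2008.

\bibitem[van de Geer et al.(2014)]{vdG14}
S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence
regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42:1166--1202, 2014.

\bibitem[van der Vaart and Wellner(2011)]{vdVW}
A. van der Vaart and J. A. Wellner. A local maximal inequality under uniform entropy.
\emph{Electron. J. Stat.}, 5:192--203, 2011.

\bibitem[Zhang and Zhang(2014)]{ZZ}
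C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high
dimensional linear models. \emph{J. R. Stat. Soc. Ser. B}, 76:217--242, 2014.

\bibitem[Zhivotovskiy and Hanneke(2016)]{ZH}
N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher
complexities. arXiv:1606.00922, 2016.

\end{thebibliography}

\appendix

\section{Appendix}\label{sec:proofs}

The proof of the main theorem consists of the proofs of Theorems \ref{contr}, \ref{main} and
\ref{node}, together with Lemma \ref{squares} if $Pw_0^2$ is unbounded. Wherever (A2) is
assumed, we work on the event $\hat\beta\in B$.

\subsection{Preliminary material}

We use the following textbook facts.
\begin{enumerate}
\item[(P1)] Symmetrization: $\E\sup_f(\Pn-P)f\le2\,\E\sup_f\Pn\eps f$.
\item[(P2)] For fixed $a\in\R^n$, $\E\exp(\eps^Ta)\le\exp(\|a\|_2^2/2)$. Consequently
$\E\max_{k\le p}|\eps^Ta_k|\le\sqrt{2\log(2p)}\max_k\|a_k\|_2$ for fixed $a_1,\dots,a_p\in\R^n$.
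\item[(P3)] Bernstein's inequality: if $|f|\le M$, then for $t>0$,
\[
\Pr(|(\Pn-P)f|>t)\le2\exp\bigl(-nt^2/(2Pf^2+2Mt)\bigr).
\]
\item[(P4)] If $PZ=0$, $PZ^2=1$ and Lindeberg's condition holds, then
$\sqrt n\,\Pn Z\rightsquigarrow\mathcal N(0,1)$ and $\Pn Z^2\to1$ in probability.
\end{enumerate}

\subsection{Proofs for Section \ref{sec:ep} (The empirical process part)}

\begin{proof}[Proof of Theorem \ref{contr}]
For bounded real functions $T,\phi$ of $\delta$ and a single sign $\eps_i$,
\[
\E\sup_\delta\,[T(\delta)+\eps_i\phi(\delta)]
=\tfrac12\sup_{\delta,\delta'}\,\bigl[T(\delta)+T(\delta')+|\phi(\delta)-\phi(\delta')|\bigr].
\]
The right side can only grow if the increments of $\phi$ grow in absolute value. So, given
the data, we may replace $f_\delta$ by $Ax^T\delta$ in $\E\sup_\delta\Pn\eps f_\delta$, one
observation at a time. By (P1) and (P2),
\[
\E\sup_\delta(\Pn-P)f_\delta\le2\,\E\sup_\delta\Pn\eps Ax^T\delta
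=2r\,\E\|\Pn\eps Ax\|_\infty\le2Kr\|A\|\sqrt{2\log(2p)/n}.
\]
The same holds for $-f_\delta$. Both suprema are non-negative since $f_0=0$, and we add the
two bounds.
\end{proof}

The choice $f_\delta=(x^T\delta)^2$, $r=1$, $A=2K$ gives, by homogeneity,
\begin{equation}\label{quad}
\bigl|\,\|x^Tg\|_n^2-\|x^Tg\|^2\bigr|\lesssim\lambda\|g\|_1^2
\qquad\text{uniformly in }g\in\R^p.
\end{equation}
In particular, when $s\lambda\to0$, condition (A2) implies that both $\|\Delta\|^2$ and
$\|\Delta\|_n^2$ are $\Op(s\lambda^2)$.

\begin{proof}[Proof of Theorem \ref{offset}]
Suprema run over $\mathcal F\cup-\mathcal F$, which has a net of mesh $\|F\|_n/n$ with at
most $e^{2H}$ points. Fix $t>0$ and let $\bar f$ be $f$ clipped to $[-1/t,1/t]$. Then
$|f-\bar f|\le t^3F^4$, and $g_f=\bar f+t\bar f^2$ satisfies $|g_f|\le2|\bar f|$. We have
\[
(\Pn-P)\bar f-2tP\bar f^2=(\Pn-P)g_f-t(\Pn+P)\bar f^2.
\]
On the right, replace $P$ by the empirical measure of an independent sample, using Jensen's
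inequality, and swap the $i$-th observations of the two samples when $\eps_i=-1$. This bounds
the expected supremum by $2\,\E\sup_fT(f)$, where $T(f)=\Pn\eps g_f-t\Pn\bar f^2$.

Given the data, (P2) yields $\E\exp(ntT(f)/2)\le1$. By Jensen's inequality, the expected
maximum of $T$ over the net is therefore at most $4H/(nt)$. Also
$|T(f)-T(f')|\le5\|f-f'\|_n$. Hence
\[
\E\sup_f|(\Pn-P)f|\le2tR^2+2t^3PF^4+8H/(nt)+10\|F\|/n.
\]
Put $a=R\sqrt{H/n}$, $b=(PF^4)^{1/4}(H/n)^{3/4}$ and $t=H/(n(a+b))$. The four terms are at
most $2a$, $2b$, $8(a+b)$ and $10b$.
\end{proof}

\subsection{Proofs for Section \ref{sec:glm} (Generalized linear models)}

\begin{proof}[Proof of Theorem \ref{main}]
(i) We bound the two remainders in \eqref{deco}. Theorem \ref{contr}, with
$f_\delta=U(w_{\beta_0+\delta}-w_0)$ and $A=LU$, gives $|R_1|\lesssim s\lambda^2$.

By (A4), $\Sigma=PG'(x,x^T\beta_0)xx^T$. Since $\Sigma\theta=e_j$, it follows that
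$\hat\beta_j-\beta_j^0=PUG'(x,x^T\beta_0)\Delta$. A Taylor expansion of $G$, the bound
$|\Delta|\le Kr$ and H\"older's inequality now give
\begin{equation}\label{smooth}
|R_2|\lesssim P|U|\Delta^2\le(Kr)^{1/2}(PU^4)^{1/4}\|\Delta\|^{3/2}\lesssim s^{5/4}\lambda^2.
\end{equation}
Both remainders are $o_P(n^{-1/2})$ and $1/\sigma=\bigO(1)$, so (P4) proves the claim.

(ii) By (B3), condition (A4) holds and $\Sigma=Pv_0xx^T$. Thus part (i) and Theorem
\ref{node} apply. The latter gives the stated rate for $h=\hat\theta-\theta$. Optimality in
\eqref{lasso} gives $\|\Pn\psi_{\hat\beta}\|_\infty\le\lambda$, so
\begin{equation}\label{plug}
|\hat b_j-\tilde b_j|\le\|h\|_1\|\Pn\psi_{\hat\beta}\|_\infty
\lesssim s^{3/2}\lambda^2=o(n^{-1/2}).
\end{equation}
It remains to show that $\hat\sigma/\sigma\to1$ in probability. This holds for
$\|Uw_0\|_n/\sigma$ by (P4), and the triangle inequality gives
\[
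\bigl|\hat\sigma-\|Uw_0\|_n\bigr|\le KL\|\hat\theta\|_1\|\Delta\|_n+\|h^T\psi_{\beta_0}\|_n.
\]
The first term is $\Op(s\lambda)$, because $\|\theta\|_1\le\sqrt s/\Lambda_{\min}(\Sigma)$ and
$\|h\|_1=o_P(1)$. The second is at most $K\|h\|_1\|w_0\|_n$. This finishes the proof whenever
$Pw_0^2=\bigO(1)$.

Without that moment bound, fix $M$ and let
$\mathcal G=\{g:\|g\|_1\le Ms^{3/2}\lambda,\ \|x^Tg\|\le Ms\lambda\}$. Uniformly on
$\mathcal G$ we have $\|x^Tg\|_n\lesssim s\lambda$ by \eqref{quad}, and hence
\[
|\Pn g^T\psi_{\beta_0}|\le\lambda\|g\|_1+L\|x^Tg\|_n\|\Delta\|_n
\lesssim s^{3/2}\lambda^2=o(n^{-1/2}).
\]
Lemma \ref{squares} below gives $\sup_{\mathcal G}\|g^T\psi_{\beta_0}\|_n=o_P(1)$. By Theorem
\ref{node}, $h\in\mathcal G$ with probability arbitrarily close to one when $M$ and $n$ are
large. So again $\|h^T\psi_{\beta_0}\|_n=o_P(1)$.
\end{proof}

\begin{lemma}\label{squares}
Let $\zeta_1,\dots,\zeta_n\in\R^p$ be i.i.d.\ and let $\mathcal G\subset\R^p$ be compact and
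non-random. If $\sup_{\mathcal G}|\Pn g^T\zeta|=o_P(n^{-1/2})$, then
$\sup_{\mathcal G}\|g^T\zeta\|_n=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\hat g$ attain the last supremum and let $(\zeta_i')$ be an independent copy of the
sample. Put $a_i=\hat g^T\zeta_i/\sqrt n$ and $a_i'=\hat g^T\zeta_i'/\sqrt n$. Since
$\sum_i\eps_i(\zeta_i-\zeta_i')$ has the law of $\sum_i\zeta_i-\sum_i\zeta_i'$, we have
$\eps^T(a-a')=o_P(1)$. The Paley--Zygmund inequality gives
$\Pr(|\eps^Tc|\ge\|c\|_2/2)\ge3/16$ for every fixed $c$, so $\|a-a'\|_2=o_P(1)$.

The average of $a^Ta_\pi$ over all permutations $\pi$ of the coordinates is
$(\sum_ia_i)^2/n=o_P(1)$. Using the first sample only, choose $\pi$ with $a^Ta_\pi$ at most
this average. Given that sample, $a'$ is exchangeable, so $\|a_\pi-a'\|_2$ has the law of
$\|a-a'\|_2$. Therefore $2\|a\|_2^2=\|a-a_\pi\|_2^2+2a^Ta_\pi\le o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nondiff}]
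We first note that (C2) restricts $s$. For $0<t\le r$, condition (A4) gives
\[
K\|w_{\beta_0+te_1}-w_0\|\ge Px_1(w_{\beta_0+te_1}-w_0)=t\Sigma_{11}+\bigO(t^2).
\]
Take $t=\min(r,c)$ for a small constant $c$. Then (A1) and (C2) force
$t=\bigO(1/(s\log p\,(\log n)^2))$. So $t=r$ for large $n$, and
\begin{equation}\label{growth}
s^4(\log p)^3(\log n)^4=\bigO(n).
\end{equation}
Now apply Theorem \ref{offset} with $H\asymp s\log p\log n$. Since $w$ is bounded,
$PF^4=\bigO(1)$, and the Cauchy--Schwarz inequality gives
$R^2=\bigO(\sup_B\|w_\beta-w_0\|)$. Thus $R^2H\to0$ by (C2), and $H^3/n\to0$ by
\eqref{growth}. Hence $R_1=o_P(n^{-1/2})$. The bounds \eqref{smooth} and \eqref{plug} hold as
before and are $o(n^{-1/2})$ by \eqref{growth}. Finally, (A3) holds because
$PZ^4=\bigO(1)$, and we conclude by \eqref{deco} and (P4).
\end{proof}

\subsection{Proof for Section \ref{sec:nw} (Nodewise regression)}

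\begin{proof}[Proof of Theorem \ref{node}]
By passing to subsequences, we may assume that $p\to\infty$ or that $p$ is bounded. With
probability tending to one, $\hat\Sigma_{jj}>0$ by \eqref{quad}, and then $\hat\tau>0$. Put
\[
h=\hat\theta-\theta,\qquad \ell=\|h\|_1,\qquad Q=h^T\hat\Sigma h,\qquad
\mu=\lambda_j/\hat\tau^2=\lambda_j\hat\theta_j.
\]
Comparison with $a=e_j$ in \eqref{nw} gives $\hat\tau^2\le\hat\Sigma_{jj}\le K^2\sup v$. So,
for a constant $c>0$,
\begin{equation}\label{mu}
c\lambda_j\le\mu\le\lambda_j(\theta_j+\ell)\lesssim\lambda(1+\ell).
\end{equation}

\emph{The basic inequality.} Optimality in \eqref{nw} means that
$(\hat\Sigma\hat a)_k=-\lambda_jz_k$ for $k\ne j$, where $|z_k|\le1$ and
$z_k\hat a_k=|\hat a_k|$. It follows that $(\hat\Sigma\hat a)_j=\hat\tau^2$. With $z_j=0$, this
reads $\hat\Sigma\hat\theta=e_j-\mu z$. Since $e_j=\Sigma\theta$, we obtain
\[
\hat\Sigma h=-\mu z-\xi-\Pn(\hat v-v_0)Ux,\qquad\text{where }\xi=(\Pn-P)v_0Ux.
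\]
Multiply by $2h^T$. The support $S$ of $\theta$ contains $j$, so
$h^Tz\ge\ell-2\|h_S\|_1$. Moreover $2|\Pn(\hat v-v_0)Ux^Th|\le Q+D$, where
$D=\Pn(\hat v-v_0)^2U^2/\hat v$. Hence
\begin{equation}\label{basic}
Q+2\mu\ell\le D+2\|\xi\|_\infty\ell+4\mu\|h_S\|_1.
\end{equation}

\emph{The two error terms.} By the assumptions on $v$,
\[
D\lesssim\Pn\Delta^2U^2\le Kr\|\Delta\|_n\|U^2\|_n\lesssim s^{3/2}\lambda^2.
\]
The coordinates of $v_0Ux$ have second moment $\bigO(1)$ and size $\bigO(\sqrt s)$, and
$\sqrt s\lambda\to0$. By (P3) there is a constant $c'>0$ such that
$\Pr(\|\xi\|_\infty>M\lambda)\le2p^{1-c'M^2}$ for each fixed $M$ and large $n$. In particular
$\|\xi\|_\infty\lesssim\lambda$.

\emph{Solving the inequality.} By (A1), \eqref{quad}, \eqref{mu} and \eqref{basic},
\begin{equation}\label{l2}
\|h\|_2^2\lesssim\|x^Th\|^2\lesssim Q+\lambda\ell^2
\lesssim s^{3/2}\lambda^2+\lambda\ell+\lambda\ell^2.
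\end{equation}
If $p\to\infty$, the choice of $\lambda_j$ ensures that $2\|\xi\|_\infty\le c\lambda_j\le\mu$
with probability tending to one. Dividing \eqref{basic} by $\mu$ then gives
\[
\ell\lesssim s^{3/2}\lambda+\sqrt s\,\|h\|_2.
\]
If $p$ is bounded, this holds because $\ell\le\sqrt p\,\|h\|_2$. Squaring and inserting
\eqref{l2}, we find
\[
\ell^2\lesssim s^3\lambda^2+s\lambda\,\ell+s\lambda\,\ell^2.
\]
Since $s\lambda\to0$, the last term is absorbed by the left side, and so
$\ell\lesssim s^{3/2}\lambda$. Then \eqref{l2} gives
$\|x^Th\|^2\lesssim s^{3/2}\lambda^2+s^3\lambda^3\lesssim s^2\lambda^2$.
\end{proof}

\subsection{Proofs for Section \ref{sec:ex} (Examples)}

In both examples $\Sigma=I$, $U=1$, $\sigma=1$ and $(\log p)^2(\log n)^2/n\to0$. The only
hypotheses that need checking are those on the error and the sparsity of $\hat\beta$, which
we compute explicitly.

\begin{proof}[Proof for Example \ref{ex1}]
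Here $\beta_0=0$. We have $\|\Pn xy\|_\infty\le\Pn|y|=\Op(n^{-1/2})=o_P(\lambda)$, so
$\hat\beta=0$ with probability tending to one. With probability tending to $e^{-1}$, exactly
one $Y_i$ is non-zero. In that case $\sqrt n\,\tilde b_1=\pm1$ and
$\sqrt n\,|\hat b_1|=\hat\sigma=|\hat\theta^TX_i|$. The last quantity is $1+o_P(1)$ by Theorem
\ref{node}, and so it is non-zero with probability tending to one.
\end{proof}

\begin{proof}[Proof for Example \ref{ex2}]
Here $\beta_0=e_1$ and $w(y,u)=q(u-1)-y$, where $q(t)=t+\operatorname{sign}(t)|t|^{3/2}$ is
locally Lipschitz. Let $t$ solve $q(t)=\lambda-\Pn y$, so that $t/\lambda\to1$ in probability.
At $\beta=(1-t)e_1$, the first coordinate of $\Pn\psi_\beta$ equals $-\lambda$. Given the
responses, (P2) shows that each other coordinate has modulus at least $\lambda$ with
probability at most $2p^{-2/(1+|q(t)|)^2}$. So, with probability tending to one, this $\beta$
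satisfies the optimality conditions of \eqref{lasso}, with strict inequality for $k\ge2$. As
the loss is strictly convex, it is then the unique solution. Consequently
\[
\tilde b_1-\beta_1^0=\lambda-t=\Pn y+t^{3/2},
\]
and $\sqrt n\,\lambda^{3/2}\asymp n^{1/20}\to\infty$.
\end{proof}

\end{document}
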